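# Quantum speedup in the number of training samples for linear classifiers with convex losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum classifiers are often described as exponentially fast in the number of training samples, but a classical learner need not read every sample either. For features in the unit ball and weight vectors of norm at most $B$, it needs in general $\Theta(B^2)$ samples at fixed accuracy. We show that a quantum computer that queries whole samples in superposition can classify one new point with polynomially fewer queries. This holds for every convex Lipschitz loss, every distribution and every dimension, provided that the scores of the competing weight vectors have second moment at most a fixed $R^2$. A fixed expected excess loss $\epsilon$ is reached with $O(B^{2-c})$ queries, where $c>0$ is exponentially small in $(1+R^2)/\epsilon^2$. A polynomial speedup for approaching the Bayes error follows when the posterior is logistic with such scores. The main technique evaluates a fixed number $k$ of rounds of a nonlinear iteration on $n$ samples with $\widetilde O(n^{1-2^{-k-1}})$ queries. We also show that convexity cannot be dropped: if only the Bayes' classifier is known to be linear, then $\Omega(B^2)$ quantum queries are needed at a fixed accuracy. All the results count queries, not gates.

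**Keywords:** quantum algorithms, query complexity, Bayes' classifiers, logistic regression, machine learning

## 1. Introduction

In supervised classification, we are given labelled training samples and a new point, and we have to predict the label of that point. Logistic regression and support vector machines do this with a linear score $\langle w,x\rangle$ that is trained by minimizing a convex loss. If $|x|\le1$ and a good $w$ has norm at most $B$, then $O(B^2)$ samples suffice at any fixed accuracy, whatever the dimension [1]. In general this many are also necessary.

Several quantum classifiers have a cost that is logarithmic in the size of the training set. In [2], Rebentrost et al treated the least-squares support vector machine. In [3], Cong and Duan treated discriminant analysis. In [4], Shao used block-encoding to evaluate the quadratic and linear Bayes' classifiers, and nested swap tests for the naïve one. The costs of these algorithms are polynomial in quantities such as the condition number and the inverse precision, which also govern how many samples a classical learner needs (see Ciliberto et al [5]). So the meaningful comparison is with the classical sample complexity.

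The known general results improve the dependence on the accuracy, but not on the capacity of the model. In [6], Arunachalam and de Wolf showed that quantum examples give no asymptotic advantage in distribution-free PAC learning. In [7], Salmon et al allowed the circuit that produces the examples. They improved the dependence on the error quadratically, and proved that the cost remains linear in the VC dimension. The stochastic optimization algorithms of Sidford and Zhang [8] gain only in low dimension. Recently, Krivcenko et al [9] obtained a quartic speedup in the dimension for noiseless homogeneous halfspaces, using coherent examples of the standard Gaussian distribution. Zhao et al [10] proved an advantage for classification in memory rather than in samples.

The lower bounds of [6, 7] concern learners that output a whole classifier. The task in [4] is smaller, since only one new point has to be classified. In this paper we show that this difference allows a distribution-free polynomial speedup in $B$. A query returns one whole labelled sample, and may be made in superposition. We prove two results.

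- **Convex losses (theorem 1).** Fix a convex Lipschitz loss and constants $R,\epsilon$. Then $O(B^{2-c})$ queries suffice to score a new point with expected loss within $\epsilon$ of the best $w$ with $|w|\le B$ and $\mathbb E\langle w,x\rangle^2\le R^2$. Here $c=c(R,\epsilon)>0$. When such a $w$ gives the posterior log-odds, the Bayes error is approached with $B^{2-\Omega(1)}$ queries.
- **No model of the posterior (theorem 2).** There are distributions whose Bayes' classifier is linear, with margin $1$, bounded scores and label noise at most $1/3$, for which a fixed excess error requires $\Omega(B^2)$ quantum queries.

Classically both problems need $\Theta(B^2)$ samples in the worst case. Thus the parametric assumption on which [4] is built does decide whether there is a speedup. To our knowledge, no bound $o(B^2)$ has been published for the logistic or the hinge loss in this generality. Our constant $c$ is very small, and we do not claim that it is optimal.

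The obstacle is one raised in the conclusions of [4]: the quantities to be encoded are nonlinear functions of the data. Training on $n\approx B^2$ samples alternates linear solves with a nonlinear function of the $n$ current scores. Reading one score takes about $\sqrt n$ steps of amplitude estimation, and each step needs the scores of the previous round. If these estimations are nested, two rounds already cost $n$.

We avoid this product by making the amplitude estimations parallel, as in Oshio et al [11], and by serving all parallel requests with one call to the previous round. A batch of $q$ requests then becomes a batch of about $\sqrt{qn}$ requests one round earlier, which stays polynomially below $n$ for any fixed number of rounds. The square-root cost of a batch is familiar from multivariate mean estimation [12]. An exponent of the form $1-2^{-k}$ was obtained, by a different method, by Bun et al [13] for linear-size Boolean circuits of depth $k$.

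The rest of the paper is arranged as follows. Section 2 implements many copies of a block-encoding at once. Section 3 uses this to evaluate a nonlinear iteration. Section 4 collects the classical facts about linear classifiers that we need. Section 5 proves the two theorems.

## 2. Parallel block-encoding

The data form a table of binary records $r_1,\dots,r_N$, each specifying one sample from a known finite set. A query is the unitary
$$|t\rangle|a\rangle\mapsto|t\rangle|a\oplus r_t\rangle .$$
All other operations are free. Two queries therefore apply any unitary that is controlled by $t$ and depends on $r_t$. This access is stronger than the preparation of amplitude-encoded samples assumed in [4].

A circuit *implements $W$ within $\eta$* if it maps $|\psi\rangle|0\rangle$ to within distance $\eta$ of $(W|\psi\rangle)|0\rangle$ for every unit vector $\psi$. Such errors add under composition. A *reflection* is a Hermitian unitary. We write $|\cdot|$ for the Euclidean norm, and $\widetilde O$ hides powers of $\log n$.

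The first lemma says that a long computation is cheap if its state moves little. It is a quantum counterpart of the $\sqrt{LG}$ bound of Lin and Lin [14] for classical algorithms with $L$ queries and $G$ wrong guesses. The proof is an explicit transducer in the sense of Belovs et al [15], and its last paragraph is their argument.

**Lemma 1.** *Fix indices $t_1,\dots,t_L$. Let $S_s$ be a reflection on a space $\mathcal H$ that depends only on $s$ and $r_{t_s}$. Suppose that for every unit vector $\psi_0$, the vectors $\psi_s=S_s\psi_{s-1}$ satisfy*
$$\sum_{s=1}^L\|\psi_s-\psi_{s-1}\|^2\le G .$$
*Then $S_L\cdots S_1$ can be implemented within $\eta$ with $O(1+\sqrt{LG}/\eta^2)$ queries.*

**Proof.** Define $\omega$ by $e^{2\omega}=2\sqrt{L/G}$. Put $p=\cosh\omega$, $q=\sinh\omega$ and
$$v_s=p\psi_{s-1}-q\psi_s=\tfrac12e^{-\omega}(\psi_s+\psi_{s-1})-\tfrac12e^{\omega}(\psi_s-\psi_{s-1}).$$
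The last two terms lie in different eigenspaces of $S_s$. Hence $v=\bigoplus_sv_s$ satisfies
$$\|v\|^2\le e^{-2\omega}L+e^{2\omega}G/4=\sqrt{LG}.$$
Since $S_s$ exchanges $\psi_{s-1}$ and $\psi_s$, and $p^2-q^2=1$, we have
$$\begin{pmatrix}\psi_s\\ v_s\end{pmatrix}=\frac1p\begin{pmatrix}q&1\\1&-q\end{pmatrix}\begin{pmatrix}\psi_{s-1}\\ S_sv_s\end{pmatrix}.\tag{1}$$
The matrix in equation (1) is orthogonal.

Define a unitary $\mathcal T$ on the direct sum of copies $0,1,\dots,L$ of $\mathcal H$. It first applies $S_s$ to summand $s$ for all $s\ge1$ at once, which takes two queries. It then mixes summand $0$ with summands $1,\dots,L$ in turn, by the matrix in (1). Thus $\mathcal T(\psi_0\oplus v)=\psi_L\oplus v$.

Now use $J$ copies of summand $0$, and place $\psi_0/\sqrt J$ in each. Apply $\mathcal T$ to each copy in turn, always with the same summands $1,\dots,L$. If those summands initially held $v/\sqrt J$, every copy would end with $\psi_L/\sqrt J$, and $v/\sqrt J$ would be unchanged. Starting them at zero instead gives an error at most $2\|v\|/\sqrt J$. Take $J=\lceil4\sqrt{LG}/\eta^2\rceil$. □

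Let $Z$ be an $n\times d$ real matrix whose row $z_t$ is determined by $r_t$ and satisfies $|z_t|\le1$. Put $H=I+Z^TZ$. Let $P$ be the orthogonal projection of $\mathbb R^d\oplus\mathbb R^n$ onto $\{(w,Zw):w\in\mathbb R^d\}$. Minimizing $|w|^2+|Zw-v|^2$ shows that
$$P(0,v)=(H^{-1}Z^Tv,\;ZH^{-1}Z^Tv).\tag{2}$$

We approximate $P$ by the randomized Kaczmarz method [16], of which a quantum version was given in [17]. The unit vectors
$$a_t=\frac{(-z_t,e_t)}{\sqrt{1+|z_t|^2}}$$
span the range of $I-P$. Before normalization their Gram matrix is $I+ZZ^T\succeq I$, so $\sum_ta_ta_t^T\succeq\frac12(I-P)$. Choose $L=\lceil16n\ln n\rceil$ independent uniform indices $t_s\in\{1,\dots,n\}$, and put
$$\widetilde P=(I-a_{t_L}a_{t_L}^T)\cdots(I-a_{t_1}a_{t_1}^T).$$
Each factor fixes the range of $P$. On the $n$-dimensional range of $I-P$, it multiplies the expected squared norm by at most $1-1/(2n)$. Hence $\mathbb E\|\widetilde P-P\|_F^2\le n^{-7}$, and with probability at least $1-n^{-3}$,
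$$\|\widetilde P-P\|\le n^{-2}.\tag{3}$$

Adjoin new orthonormal vectors $f_1,\dots,f_L$. Let $V_s$ be the reflection that exchanges $a_{t_s}$ with $f_s$ and fixes their orthogonal complement. Put $V=V_L\cdots V_1$. On an input from $\mathbb R^{d+n}$, step $s$ moves the component along $a_{t_s}$ into the empty direction $f_s$. So $V$ is a real block-encoding of $\widetilde P$. We extend it by the identity to any larger space.

**Proposition 1.** *For every $m\ge1$, the unitaries $V^{\otimes m}$ and $(V^T)^{\otimes m}$ can be implemented within $\eta<1$ with $O(\sqrt{Lm}/\eta^2)$ queries.*

**Proof.** Put $\Pi_s=(I-V_s)/2$, and consider one copy with trajectory $\psi_s=V_s\psi_{s-1}$. Only step $s$ changes the coordinate along $f_s$. Therefore
$$\|\Pi_s\psi_{s-1}\|^2=\tfrac12|\langle f_s,\psi_L-\psi_0\rangle|^2,$$
and the sum over $s$ is at most $2\|\psi_0\|^2$. Writing $V_{<s}=V_{s-1}\cdots V_1$, this says that $\sum_sV_{<s}^T\Pi_sV_{<s}\preceq2I$.

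The operator $S_s=V_s^{\otimes m}$ is a reflection, and $(I-S_s)/2\preceq\sum_{i=1}^m\Pi_s^{(i)}$, where the superscript names the copy. Hence the hypothesis of lemma 1 holds with $G=8m$, also for entangled inputs. The inverse is the same product in the opposite order. □

## 3. Evaluate a nonlinear iteration in a quantum computer

Let $g$ be a known finite trigonometric sum
$$g(u)=\sum_q c_q\cos(\omega_qu+\vartheta_q),\qquad |g|\le1,\quad c_q\ge0,\quad\sum_qc_q=\Lambda,\quad|\omega_q|\le\Omega.\tag{4}$$
Adding two constant terms that cancel, we may assume $\Lambda\ge1$. We also take $\Omega\ge1$. With $g$ applied coordinatewise, consider the iteration
$$w_0=0,\qquad w_{j+1}=w_j+H^{-1}Z^Tg(Zw_j).\tag{5}$$
Put $U_j=(w_j,Zw_j)$. By equation (2),
$$U_{j+1}=U_j+P(0,g(Zw_j)),\qquad |U_j|\le j\sqrt n.\tag{6}$$

We never compute the vector $U_j$. Instead, we implement the phase oracle
$$\mathcal P_j:\ |\xi\rangle\mapsto e^{i\langle\xi,U_j\rangle}|\xi\rangle,$$
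where $\xi$ ranges over a finite subset of $\mathbb R^{d+n}$. Its cost will depend only on the largest norm of $\xi$. We use the following form of quantum signal processing.

**Lemma 2 (Low and Chuang [18]).** *Let $W$ be a unitary, $|\tau|\le1$ and $0<\zeta<1/2$. Then $\exp(i\tau(W+W^\dagger)/2)$ can be implemented within $\zeta$ by $O(\log(1/\zeta))$ controlled uses of $W$ and $W^\dagger$, together with gates that act only on ancilla qubits.*

**Proposition 2.** *Fix $j\ge0$. Suppose that $\Lambda$, $\Omega$ and $1/\eta$ are at most polylogarithmic in $n$, and let $\sigma\ge n^{-1/2}$. For any finite set of vectors with $|\xi|\le\sigma\sqrt n$, there is a circuit with*
$$\widetilde O\big(n\,\sigma^{2^{-j}}\big)$$
*queries that implements $\mathcal P_j$ within $\eta$ whenever equation (3) holds.*

**Proof.** Reading and then erasing all $n$ rows implements $\mathcal P_j$ exactly with $2n$ queries. So we may assume that $\sigma\le1$ and that $n$ is large. We use induction on $j$. For $j=0$, the oracle is the identity.

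Put $u=Zw_j$ and $v=g(u)$. By equation (6), $\mathcal P_{j+1}$ is the product of $\mathcal P_j$ and the phase $e^{i\langle\xi,P(0,v)\rangle}$. The first factor is supplied by the induction hypothesis. We construct the second. The register $|\xi\rangle$ will be used only as a control, so it suffices to bound the error for each fixed $\xi$. Put $\rho=\sigma\sqrt n$.

*Step 1. Encode the phase as an overlap.* One copy of our system has the space
$$\mathbb C^d\oplus\mathbb C^L\oplus\operatorname{span}\{\bot,\bot'\}\oplus\operatorname{span}\{|t\rangle|q\rangle|b\rangle:\ 1\le t\le n,\ b\in\{0,1\}\},$$
where $q$ runs over the terms of (4), and $\mathbb C^L$ is spanned by the $f_s$. We identify $e_t\in\mathbb C^n$ with $|t\rangle\big(\sum_q\sqrt{c_q/\Lambda}\,|q\rangle\big)|0\rangle$. This defines the action of $V$ on the space.

Let $Y$ be the Pauli-$Y$ matrix. Let $M$ act on the last summand as
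$$\sum_{t,q}|t,q\rangle\langle t,q|\otimes\exp\big(-iY(\omega_qu_t+\vartheta_q)\big),$$
and as the identity elsewhere. This is a real orthogonal matrix, and $\langle e_{t'},Me_t\rangle=\delta_{tt'}v_t/\Lambda$. Define the real unit vectors
$$\alpha'=\frac1{\sqrt2}\Big(\bot+\frac1{\sqrt n}\sum_te_t\Big),\qquad\gamma'_\pm=\frac12\bot\pm\frac{\xi}{2\rho}+\kappa\bot',$$
where $\kappa\ge0$ is a normalizing constant. They do not depend on the table. Put $\alpha=M\alpha'$ and $\gamma_\pm=V^T\gamma'_\pm$. Since $V$ block-encodes $\widetilde P$,
$$\langle\gamma_\pm,\alpha\rangle=\frac{1\pm s}{2\sqrt2},\qquad s=\frac{\langle\xi,\widetilde P(0,v)\rangle}{\rho\Lambda\sqrt n}\in[-1,1].\tag{7}$$

*Step 2. Amplify in parallel.* Let
$$W_\pm=(2\gamma_\pm\gamma_\pm^T-I)(2\alpha\alpha^T-I).$$
On the plane spanned by $\alpha$ and $\gamma_\pm$, the operator $(W_\pm+W_\pm^T)/2$ is the scalar
$$\lambda_\pm=2\langle\gamma_\pm,\alpha\rangle^2-1=(1\pm s)^2/4-1 .$$
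Note that $\lambda_+-\lambda_-=s$. Put
$$m=\lceil\rho\Lambda\sqrt n\rceil\le2\Lambda\sigma n,\qquad\tau=\rho\Lambda\sqrt n/m .$$

For each sign in turn, prepare $m$ copies of $\gamma_\pm$, apply lemma 2 with $W_\pm$ and $\pm\tau$ to every copy, and undo the preparation. Up to an error $2m\zeta$, the only effect is the phase
$$\exp\big(im\tau(\lambda_+-\lambda_-)\big)=\exp\big(i\langle\xi,\widetilde P(0,v)\rangle\big).$$
By equation (3), replacing $\widetilde P$ with $P$ changes this by at most $\rho\sqrt n\,n^{-2}\le1/n$. Take $\zeta=1/(mn)$.

The reflections about $\alpha$ and $\gamma_\pm$ are conjugates, by $M$ and $V^T$, of the known reflections about $\alpha'$ and $\gamma'_\pm$. Only the known reflections need to be controlled. We run the $m$ copies in step with each other. The circuit then consists of free gates and $O(\log n)$ calls to $V^{\otimes m}$, $M^{\otimes m}$ and their inverses. We call it the ideal circuit.

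*Step 3. Serve a call to $M^{\otimes m}$ with one call to $\mathcal P_j$.* Define the commuting observables
$$X_t=\sum_q\omega_q|t,q\rangle\langle t,q|\otimes Y,\qquad\sum_tX_t^2\preceq\Omega^2I .$$
Up to a known factor, $M=\exp(-i\sum_tu_tX_t)$. So, in the joint eigenbasis of these observables on all the copies, $M^{\otimes m}$ is a known phase times $e^{-i\langle\xi',u\rangle}$, where
$$\xi'_t=\sum_{i=1}^mX_t^{(i)} .$$
This is a call to $\mathcal P_j$ at the vector $(0,-\xi')$. For the inverse we use $(0,\xi')$.

In the worst case $|\xi'|$ is of order $m$, which would be too large. We show that in the ideal circuit it is typically of order $\sqrt m$. Write $\gamma$ for the current $\gamma_\pm$. Just before each use of $M^T$, and just after each use of $M$, the state is a product $\psi^{\otimes m}$ with
$$\psi=a\otimes\alpha+b\otimes\gamma,$$
where $a$ and $b$ are ancilla vectors. This holds because both reflections preserve the plane of $\alpha$ and $\gamma$. As $M$ commutes with every $X_t$, this state determines the distribution of $\xi'$ in the call.

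By equation (7), $|\langle\gamma,\alpha\rangle|\le1/\sqrt2$, and hence $2\|a\|\|b\|\le\|a\|^2+\|b\|^2\le4$. The matrix $X_t$ is imaginary and antisymmetric, while $\alpha$ and $\gamma$ are real. Therefore
$$\langle\alpha,X_t\alpha\rangle=\langle\gamma,X_t\gamma\rangle=0,$$
and only the cross terms contribute to $\langle\psi,X_t\psi\rangle$. Let $E_t$ project onto the basis vectors with first index $t$. Since $\|E_t\alpha\|^2=1/(2n)$, we get
$$\sum_t\langle\psi,X_t\psi\rangle^2\le\sum_t16\,\Omega^2\|E_t\alpha\|^2\|E_t\gamma\|^2\le\frac{8\Omega^2}n .$$
The copies are independent, so
$$\mathbb E|\xi'|^2\le m\Omega^2+\frac{8m^2\Omega^2}n\le34\,\Omega^2\Lambda^2\sigma n.\tag{8}$$

For a tolerance $\eta'$, put $\sigma'=6\Omega\Lambda\sqrt\sigma/\eta'$. By Markov's inequality, $|\xi'|>\sigma'\sqrt n$ has probability at most $\eta'^2$. We compute $\xi'$ in a register, replacing it with zero if it exceeds this bound. We then call $\mathcal P_j$ within $\eta'$, and erase the register. On the ideal state, this differs from the exact call by at most $3\eta'$.

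*Step 4. Total cost.* Implement each call to $V^{\otimes m}$ or its inverse within $\eta'$ by proposition 1. Take $\eta'=\eta/(C\log n)$ for a large constant $C$. Replacing the calls one at a time shows that the total error is at most $\eta/2$. Allow an error $\eta/2$ for the factor $\mathcal P_j$.

Since $\sigma'=\widetilde O(\sqrt\sigma)$ and $\sqrt{Lm}=\widetilde O(n\sqrt\sigma)$, the number of queries is
$$\widetilde O\big(n\sigma^{2^{-j}}\big)+\widetilde O\big(n\sigma'^{\,2^{-j}}\big)+\widetilde O(n\sqrt\sigma)=\widetilde O\big(n\sigma^{2^{-j-1}}\big).$$
This completes the induction. □

**Proposition 3.** *Fix $k\ge1$, and suppose that $\Lambda$, $\Omega$ and $1/\eta$ are at most polylogarithmic in $n$. For every $Z$ with rows in the unit ball and every given $x$ with $|x|\le1$, we can compute $\langle x,w_k\rangle$ to precision $\eta$, with probability at least $1-n^{-2}$, using*
$$\widetilde O\big(n^{1-2^{-k-1}}\big)$$
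*queries. The bound does not depend on $d$.*

**Proof.** Put $\tau_0=1/(k\sqrt n)$. By equation (6), $|\tau_0\langle x,w_k\rangle|\le1$. Apply standard phase estimation [19, chapter 5] to this number. It needs the phases $e^{il\tau_0\langle x,w_k\rangle}$, in superposition over $0\le l\le O(1/(\tau_0\eta))$.

This is one call to $\mathcal P_k$, on the vectors $\xi=l\tau_0(x,0)$ of norm $O(1/\eta)$. So proposition 2 applies with $\sigma=\widetilde O(n^{-1/2})$. Given equation (3), a run succeeds with probability at least $2/3$. Take the median of $O(\log n)$ runs. □

**Remark 1.** For $k=1$, the iteration is a ridge regression, and only steps 1 and 2 are needed. The passage through the nonlinear rounds rests on equation (8).

## 4. Linear Bayes' classifiers

Let $(x,y)$ have an unknown distribution with $|x|\le1$ and $y\in\{-1,1\}$. The table holds independent samples. The learner receives the features $x$ of one further sample, queries the table, and outputs a score $\hat s$ or a label. Expectations are taken over the table, the new sample and the measurements. The vector $x$ may be the feature vector of any kernel whose diagonal is at most $1$.

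For a loss $\ell$, put $\mathcal L(w)=\mathbb E\,\ell(y\langle w,x\rangle)$. For $B\ge1$, we compare the learner with the class
$$\mathcal W_{B,R}=\{w:\ |w|\le B,\ \mathbb E\langle w,x\rangle^2\le R^2\}.$$
The main examples are the logistic loss $\log(1+e^{-u})$ and the hinge loss $\max(0,1-u)$.

The Bayes' classifier predicts the label with the larger posterior probability. The *excess error* of a learner is its misclassification probability minus that of the Bayes' classifier. We say that the posterior is *logistic* if, for some $w^*$,
$$\Pr(y\mid x)=\frac1{1+e^{-y\langle w^*,x\rangle}}.\tag{9}$$
After a constant feature is added, the two-class linear and naïve Bayes models of [4] have this form. There, bounding $R$ amounts to bounding the Mahalanobis distance between the classes and the log-ratio of the priors. Equation (9) itself puts no restriction on the distribution of $x$.

Minimizing a convex loss by repeated least squares is a classical idea [20, 21]. The next lemma puts it in the form (5).

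**Lemma 3.** *Let $\ell$ be convex and $1$-Lipschitz. Fix $R$ and $0<\delta\le1/5$, and put*
$$k=\lceil(1+R^2)/\delta^2\rceil,\qquad\lambda=(k/\delta)^2,\qquad n=\lceil\lambda B^2\rceil,\qquad z_t=y_tx_t/\sqrt\lambda .$$
*There is a function $g$ of the form (4), with $\Lambda=O(\log n)$ and $\Omega=O(1)$, such that $\bar w=w_k/\sqrt\lambda$ satisfies $|\bar w|\le\delta\sqrt n$ and*
$$\mathbb E\,\mathcal L(\bar w)\le\inf_{w\in\mathcal W_{B,R}}\mathcal L(w)+4\delta .$$

**Proof.** Let $\ell_\delta(u)$ be the average of $\ell$ over $[u-\delta,u+\delta]$. Then $0\le\ell_\delta-\ell\le\delta/2$. The function $h=-\delta\ell_\delta'$ is nonincreasing, $1$-Lipschitz and bounded by $1$.

Put $A=k\sqrt n$. Extend $h$ from $[-A,A]$, by reflection, to a function of period $4A$. It is $1$-Lipschitz and has variation at most $4$ on a period, so its $q$th Fourier coefficient is $O(1/q)$. Let $g$ be its convolution with the Jackson kernel of degree $O(Ak/\delta)$. By Jackson's theorem, we can ensure that $|g-h|\le\delta/k$ on $[-A,A]$. The kernel is a probability density, so $|g|\le1$ and no Fourier coefficient grows. Hence $\Lambda=O(\log n)$ and $\Omega=O(k/\delta)$.

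By equation (6), every score $\langle z_t,w_j\rangle$ with $j\le k$ lies in $[-A,A]$. Also $|\bar w|\le k\sqrt{n/\lambda}=\delta\sqrt n$.

Let $w_j^\circ$ be the iterates of (5) with $h$ in place of $g$. They are the iterates of gradient descent, with unit step in the norm $\|w\|_H^2=w^THw$, on
$$F(w)=\delta\sum_t\ell_\delta(\langle z_t,w\rangle).$$
This function is convex and $1$-smooth in that norm. So the gradient step is nonexpansive, and the usual convergence bound gives
$$F(w_k^\circ)\le F(w')+\frac{\|w'\|_H^2}{2k}\qquad\text{for every }w'.$$
Take $w'=\sqrt\lambda\,w$ with $w\in\mathcal W_{B,R}$. Then $\mathbb E\|w'\|_H^2\le\lambda B^2+nR^2\le n(1+R^2)$. Dividing by $\delta n$, the mean smoothed training loss of $w_k^\circ$ exceeds that of $w'$ by at most $\delta/2$ in expectation.

For any vector $e$, we have $\|H^{-1}Z^Te\|_H\le|e|$. So each use of $g$ in place of $h$ adds an error at most $\delta\sqrt n/k$. By nonexpansiveness, $\|w_k-w_k^\circ\|_H\le\delta\sqrt n$, which changes the mean training loss by at most $\delta$. Returning from $\ell_\delta$ to $\ell$ costs $\delta/2$.

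Finally, on a ball of radius $W$, the expected largest excess of the true loss over the training loss is at most $2W/\sqrt n$ [1, chapter 26]. With $W=\delta\sqrt n$, this adds $2\delta$. □

The next lemma records the two standard obstacles to using fewer than $B^2$ samples.

**Lemma 4.** *Suppose that (9) holds with $w^*\in\mathcal W_{B,1}$. To guarantee excess error at most $1/10$, a classical learner needs $\Omega(B^2)$ queries, even for one new point. A quantum learner that outputs a classical description of a whole classifier also needs $\Omega(B^2)$ queries.*

**Proof.** Let $d=\lfloor B^2\rfloor$. Let $x$ be uniform on the standard basis of $\mathbb R^d$, and let $w^*$ be uniform on $\{-1,1\}^d$. Predicting the wrong sign at a coordinate costs an excess error $\tanh(1/2)>0.46$ there.

After $T$ classical queries, the coordinate of the new point is unseen with probability at least $1-T/d$. So the excess error is at least $0.23(1-T/d)$.

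For the second claim, fix the randomness in the table that is independent of $w^*$. Each record is then a function of one bit of $w^*$. The final amplitudes are polynomials of degree at most $T$ in $w^*$, so the final states span at most $\sum_{j\le T}\binom dj$ dimensions. The output must give, in expectation, at least $78\%$ of the signs correctly. It therefore carries $\Omega(d)$ bits of information about $w^*$, and Holevo's bound [19, chapter 12] gives $T=\Omega(d)$. □

## 5. Quantum speedups of linear Bayes' classifiers

### 5.1. Quantum speedup for convex losses

**Theorem 1.** *Fix a convex $1$-Lipschitz loss $\ell$, a constant $R$ and $0<\epsilon\le1$. Put $k=\lceil25(1+R^2)/\epsilon^2\rceil$. For every $B\ge1$ there is a quantum learner that uses a table of $O(B^2)$ samples, makes*
$$O\big(B^{2-c}\big),\qquad c=2^{-k-1},$$
*queries, and has the following property. For every distribution with $|x|\le1$, in any dimension, its score for the new point satisfies*
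$$\mathbb E\,\ell(y\hat s)\le\inf_{w\in\mathcal W_{B,R}}\mathcal L(w)+\epsilon .$$
*The implied constants depend only on $R$ and $\epsilon$.*

**Proof.** Apply lemma 3 with $\delta=\epsilon/5$, so that $n=O(B^2)$. By proposition 3, estimate
$$\langle x,\bar w\rangle=\langle x/\sqrt\lambda,w_k\rangle$$
to precision $\delta/2$. Let $\hat s$ be the estimate clipped to $[-\delta\sqrt n,\delta\sqrt n]$. This interval contains the true value. Hence
$$\mathbb E|\hat s-\langle x,\bar w\rangle|\le\delta/2+2\delta\sqrt n\,n^{-2}\le\delta .$$
Since $\ell$ is $1$-Lipschitz, the total excess loss is at most $5\delta=\epsilon$. The number of queries is
$$\widetilde O\big(n^{1-2^{-k-1}}\big)=\widetilde O\big(B^{2-2^{-k}}\big)=O(B^{2-c}).\qquad\square$$

**Corollary 1.** *Fix $R$ and $0<\epsilon\le1$. Suppose that $|x|\le1$ and that the posterior is logistic with $w^*\in\mathcal W_{B,R}$. Then a new point can be classified with excess error at most $\epsilon$ using $O(B^{2-c'})$ queries, where $c'>0$ depends only on $R$ and $\epsilon$.*

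**Proof.** Apply theorem 1 to the logistic loss with accuracy $\epsilon^2/2$, and output the sign of $\hat s$. Put $p=\Pr(y=1\mid x)$ and $\hat p=1/(1+e^{-\hat s})$. The excess loss over $w^*$ is the expected Kullback–Leibler divergence between the Bernoulli distributions with means $p$ and $\hat p$. By Pinsker's inequality, $\mathbb E|p-\hat p|\le\epsilon/2$. The excess error is at most $2\,\mathbb E|p-\hat p|$. □

By lemma 4, this is a polynomial speedup over every classical learner when $R\ge1$ and $\epsilon\le1/10$.

### 5.2. No quantum speedup without a model of the posterior

We first prove a second-moment bound for quantum queries that does not depend on the size of the table. Its classical analogue is the samplewise low-degree bound studied in [22]. Its first term is a $\chi^2$ version of the Hellinger bound of Belovs [23]. Like Zhandry's recording method [24], the proof tracks how the state depends on individual records. A moment-matching approach to quantum lower bounds is developed in [25].

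**Lemma 5.** *Let $D_0$ be a distribution on a finite set. Let $\theta$ be random, and let $D_\theta$ have density $1+f_\theta$ with respect to $D_0$. For an algorithm with $T$ queries, let $F(D)$ be its acceptance probability when the records are independent samples from $D$. Then, for a table of any size,*
$$|\mathbb E_\theta F(D_\theta)-F(D_0)|\le\sum_{j\ge1}\frac{(4T)^j}{j!}\sqrt{\mathbb E_{\theta,\theta'}\langle f_\theta,f_{\theta'}\rangle^j},\tag{10}$$
*where $\theta'$ is an independent copy of $\theta$, and the inner product is that of $L^2(D_0)$.*

**Proof.** Run the algorithm, project onto acceptance, and run it backwards. This writes the acceptance probability on a table $r$ as $\langle0|\Psi(r)\rangle$. The vector $\Psi(r)$ is produced from $|0\rangle$ by $2T$ queries and by contractions that do not depend on the table. We regard states as vector-valued functions of $r$, with the $L^2$ norm under $D_0$.

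Let $(\phi_a)$ be a real orthonormal basis of the mean-zero functions of one record. Let $\mathsf E_t$ average over $r_t$. Define an operator that appends one tensor index,
$$(A_t\psi)_a=\mathsf E_t[\phi_a(r_t)\psi].$$
By Bessel's inequality, $A_t$ is a contraction. Also $A_tA_t=0$, because $A_t\psi$ does not depend on $r_t$. Put
$$A^{[j]}=\frac1{j!}\sum_{t_1,\dots,t_j\ \text{distinct}}A_{t_1}\cdots A_{t_j},\qquad A^{[0]}=I .$$
Identify $f_\theta$ with its vector of coefficients in the basis $(\phi_a)$. Expanding the likelihood ratio $\prod_t(1+f_\theta(r_t))$ gives
$$\mathbb E_\theta F(D_\theta)-F(D_0)=\sum_{j\ge1}\big\langle\,|0\rangle\otimes\mathbb E_\theta f_\theta^{\otimes j},\ A^{[j]}\Psi\big\rangle .$$
We have $\|\mathbb E_\theta f_\theta^{\otimes j}\|^2=\mathbb E\langle f_\theta,f_{\theta'}\rangle^j$. So it remains to prove that $\|A^{[j]}\Psi\|\le(4T)^j/j!$.

Put $\beta_j=\|A^{[j]}\psi\|$ for the current state $\psi$, and $\beta_{-1}=0$. Initially $\beta_0=1$ and $\beta_j=0$ for $j\ge1$. Contractions that do not depend on the table commute with $A^{[j]}$, so they do not increase $\beta_j$.

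Consider a query. On the subspace where the index register equals $t$, it is a unitary $O_t$ that depends only on $r_t$. Let $A^{[j]}_{\setminus t}$ omit the terms containing $t$, and let $\mathrm{Sym}$ be the orthogonal projection onto symmetric tensors. Then
$$A^{[j]}=A^{[j]}_{\setminus t}+\mathrm{Sym}\,A_tA^{[j-1]}_{\setminus t},\qquad A_tA^{[j-1]}_{\setminus t}=A_tA^{[j-1]}.\tag{11}$$
The operators with subscript $\setminus t$ commute with $O_t$. Using equation (11) for $j$ and then for $j-1$, we find
$$\|[A^{[j]},O_t]\psi\|\le2\|A^{[j-1]}_{\setminus t}\psi\|\le2\|A^{[j-1]}\psi\|+2\|A^{[j-2]}\psi\|,$$
where the last term is absent if $j=1$. The subspaces for different $t$ are orthogonal, and are preserved by all these operators. Hence one query replaces $\beta_j$ by at most $\beta_j+2\beta_{j-1}+2\beta_{j-2}$.

After $2T$ queries, $\beta_j$ is at most the coefficient of $X^j$ in $(1+2X+2X^2)^{2T}$. This is at most the coefficient of $X^j$ in $e^{4TX}$, which is $(4T)^j/j!$. □

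The hard distributions below are planted parity constraints, as in [26]. The idea of hiding a halfspace with bounded label noise by matching moments comes from statistical query lower bounds [27].

**Theorem 2.** *For every $d\ge1$ there is a family of distributions on labelled unit vectors in $\mathbb R^{5d+1}$ with the following properties.*

*(i) In each distribution, the Bayes' classifier is $\operatorname{sign}\langle w,x\rangle$ for some $w$ with $|w|^2=30d+96$, and $1\le|\langle w,x\rangle|\le9$ for every possible $x$.*

*(ii) The label predicted by the Bayes' classifier always has posterior probability at least $2/3$.*

*(iii) Every quantum learner that makes $T$ queries, to a table of any size, has excess error at least*
$$\frac1{224}-\frac{22(T+1)}d$$
*on some distribution in the family.*

*In particular, excess error $1/500$ requires $\Omega(B^2)$ queries, where $B=|w|$.*

**Proof.** Split $\mathbb R^{5d+1}$ into one constant coordinate and five blocks of dimension $d$. The features are
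$$x=6^{-1/2}(1,\ s_1e_{i_1},\dots,s_5e_{i_5}),\qquad i_l\in\{1,\dots,d\},\quad s_l\in\{-1,1\}.$$
Under $D_0$, the indices and signs are independent and uniform. The label is independent of them, with $\Pr(y=-1)=1/7$.

For $\theta\in\{-1,1\}^{5\times d}$, put $b_l=s_l\theta_{l,i_l}$ and
$$\chi(b)=\frac16\,b_1\cdots b_5\Big(1+\sum_lb_l\Big)=\frac16\sum_{S\subseteq\{1,\dots,5\},\,|S|\ge4}\ \prod_{l\in S}b_l .$$
Then $\chi(\mathbf 1)=1$, and $|\chi(b)|\le2/3$ for $b\ne\mathbf 1$. Also $\chi$ has mean zero. Let $D_\theta$ have density $1+f_\theta$ with respect to $D_0$, where $f_\theta=-\chi(b)$ if $y=1$, and $f_\theta=0$ if $y=-1$.

The posterior odds in favour of $y=1$ are $6(1-\chi(b))$. They are zero at $b=\mathbf 1$, and at least $2$ elsewhere. This proves (ii). The Bayes' classifier is the sign of
$$4-\sum_lb_l=\langle w,x\rangle,\qquad w=\sqrt6\,(4,-\theta_1,\dots,-\theta_5).$$
This proves (i). The Bayes error is $\frac17\cdot\frac{31}{32}=\frac17-\frac1{224}$.

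Take $\theta,\theta'$ independent and uniform, and put $q_l=\langle\theta_l,\theta'_l\rangle/d$. By the orthogonality of the monomials in the signs,
$$\langle f_\theta,f_{\theta'}\rangle=\frac67\cdot\frac1{36}\sum_{|S|\ge4}\ \prod_{l\in S}q_l .$$
The $q_l$ are independent and satisfy $|q_l|\le1$. By Khintchine's inequality, $\|q_l\|_{L^j}\le\sqrt{j/d}$. Hence $\|\langle f_\theta,f_{\theta'}\rangle\|_{L^j}\le(j/d)^2$, and the square root in equation (10) is at most $(j/d)^j$.

Given a learner, construct a test with $T'=T+1$ queries. It reads one additional record, runs the learner on its features, and accepts if the label is predicted wrongly. Under $D_0$, it accepts with probability at least $1/7$, since the label is independent of everything the learner sees.

If $4eT'/d>1/2$, the bound in (iii) is negative and there is nothing to prove. Otherwise lemma 5 and $j!\ge(j/e)^j$ give
$$|\mathbb E_\theta F(D_\theta)-F(D_0)|\le\sum_{j\ge1}\Big(\frac{4eT'}d\Big)^j\le\frac{22T'}d .$$
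So, for some $\theta$, the error of the learner is at least $1/7-22T'/d$. Subtracting the Bayes error proves (iii). □

**Remark 2.** The ramp loss $\min(1,\max(0,1-u))$ is $1$-Lipschitz, and bounds the misclassification loss from above. If the Bayes' classifier is $\operatorname{sign}\langle w,x\rangle$ with $|\langle w,x\rangle|\ge1$, then the ramp loss of $w$ equals the Bayes error. So theorem 2 shows that theorem 1 is false for this nonconvex loss, with $R=9$ and $\epsilon=1/500$. Classically, minimizing the ramp loss over $|w|\le B$ reaches any fixed excess error with $O(B^2)$ samples [1, chapter 26].

Table 1 summarizes the results.

**Table 1.** Worst-case numbers of queries to the training samples. The features lie in the unit ball, $R\ge9$ is fixed, and the accuracy is a sufficiently small constant. The constants $c,c'>0$ depend on $R$ and the accuracy.

| Task | Classical algorithm | Quantum algorithm |
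|---|---|---|
| One new point, convex Lipschitz loss | $O(B^2)$ | $O(B^{2-c})$ |
| One new point, logistic posterior | $\Theta(B^2)$ | $O(B^{2-c'})$ |
| Whole classifier, logistic posterior | $\Theta(B^2)$ | $\Theta(B^2)$ |
| One new point, linear Bayes' classifier with margin $1$ | $\Theta(B^2)$ | $\Theta(B^2)$ |

## 6. Conclusions

We compared quantum classifiers with the classical sample complexity, rather than with the size of the training set. For one new point, fixed accuracy and scores of bounded second moment, every convex Lipschitz loss admits a quantum learner with $B^{2-\Omega(1)}$ queries. The speedup disappears if the whole classifier must be output, or if only the linearity of the Bayes' classifier is assumed.

Three questions remain open. Our saving in the exponent is halved in each round of the iteration, and we do not know whether it must tend to zero with $\epsilon$. We do not know whether the bound on the second moment of the scores can be removed. Finally, the algorithm uses polynomially many registers in parallel, and we have not shown any saving in the total number of gates.
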